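# Super-Efficient Principal Component Analysis of Multivariate Time Series with Unknown Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for time series seeks a contemporaneous linear map that splits a vector series into unrelated lower-dimensional subseries. The standard theory treats sharp spectral peaks and zeros as obstacles and gives errors of order $T^{-1/2}$ or larger from $T$ observations. We show that these features can be exploited without being located or modelled. For independent subseries, one procedure finds the number of subseries and reduces the relative leakage between them, averaged over frequencies, to $(\log T)^C/T$. It needs no mixing rate, no moments beyond the second, and no smoothness or boundedness of the spectra. For a large class of Gaussian models, its error is within a logarithmic factor of the best error attainable with known spectra. This error can be of order $T^{-r}$ for any $r\ge 1/2$. A spectral gap gives a superpolynomial rate. The proofs rest on a finite-sample inequality for arbitrary stationary sequences, obtained by averaging over time shifts. An application to regression with stationary errors is included.

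## 1 Introduction

Multivariate time series often contain components whose power varies over many orders of magnitude across frequencies. Electrophysiological recordings contain narrow rhythms and power-line interference. Wind and economic data contain cycles and long memory, and differencing or seasonal adjustment creates spectral zeros. Dimension reduction is useful in all these settings, so it is important to know how accurately it can be done when the spectra are this uneven.

The dynamic principal components of Brillinger (1981) use two-sided filters. Second-order source separation (Belouchrani et al., 1997) instead uses a contemporaneous map to produce uncorrelated scalar series. Chang, Guo and Yao (2018) allow the latent subseries to be multivariate. They prove root-$T$ consistency in fixed dimension under mixing, moment and eigengap conditions. Sundararajan (2020) develops a spectral version aimed at strong periodicities and strong moving average components, for which pre-whitening is difficult. His rate is $(Th)^{-1/2}$ at bandwidth $h$. It assumes short memory and a nonsingular spectral matrix, which excludes the strongest forms of both features.

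Much more should be possible. If one subseries is nearly silent at some frequency, even slight contamination by another is visible there. This effect appears in parametric Cramér–Rao bounds (Doron, Yeredor and Tichavský, 2007), and Pham and Cardoso (2001) observed its analogue for sources that are silent in time. Nonparametric separation methods based on the Gaussian likelihood include those of Pham (2001) and Lee, Shen and Truong (2022). Rates faster than $T^{-1/2}$ are known in cointegration, where a power-law singularity lies at a known frequency (Robinson and Marinucci, 2001; Chen and Hurvich, 2006). We know of no earlier method that adapts to singularities of unknown number, position and shape.

We give such a method, with the following guarantees.

(a) With probability tending to one, it finds the number and dimensions of the subseries and has leakage at most $(\log T)^C/T$. Apart from identifiability, nothing is assumed about the shape of the spectral densities. Finitely many spectral lines are allowed (Theorem 2.1).

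(b) Its main step has a finite-sample guarantee for independent strictly stationary subseries. That step needs neither ergodicity nor finite variance (Theorems 2.2 and 2.3).

(c) It matches, up to logarithms, a lower bound for estimators that know the latent laws. This holds in particular for all identifiable Gaussian models with scalar subseries and doubling spectral densities (Theorem 2.4).

We assume that the subseries are independent. For Gaussian series this is the same as zero coherence, but in general it is stronger.

Several earlier ideas enter the argument. Harris (2020) uses time shifts to test independence under stationarity alone; we use them to obtain uniform estimation bounds. Compton and Valiant (2023) show that, for independent isotropic Gaussian observations in two dimensions, unknown variances cost little in mean estimation. A related effect occurs here because Fourier coefficients are complex. Lemma A.3 is a form of the complex uniform convexity studied by Davis, Garling and Tomczak-Jaegermann (1984). Our contrast resembles those of sparse source separation (Zibulevsky and Pearlmutter, 2001). Our first taper is the Kolmogorov–Zurbenko taper (Zurbenko, 1986), and tapering for uneven spectra was studied by Dahlhaus (1988).

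Section 2 presents the method and the theorems. Section 3 works out rates in examples, Section 4 treats regression, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

We observe the $p$-variate series
$$
X_t=AY_t=\sum_{i=1}^mA_iY_{i,t},\qquad t=1,\dots,T. \tag{1}
$$
Here $A=(A_1,\dots,A_m)$ is invertible and $Y_{i,t}\in\mathbb R^{d_i}$. The matrix $A$, the number $m$ and the dimensions $d_i$ are unknown, and $p$ is fixed. A demixing matrix $B$ has row blocks $B_i$. The subscript $-i$ collects all blocks other than the $i$th.

Norms of vectors and matrices are Euclidean and Frobenius norms. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $\|\cdot\|_{L^2}$ is the corresponding norm. Distances between frequencies are taken on the circle. Put
$$
K=\lceil(\log T)^2\rceil,\quad \epsilon=1/K,\quad \eta=e^{-K},\quad n=\lfloor T/(K+2)\rfloor,\quad h=2e/n .
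$$

Let $U(z)=n^{-1}(1+z+\dots+z^{n-1})$. Define tapers $\tau_0,\dots,\tau_{K+1}$ by
$$
H_k(z)=\sum_{t=1}^T\tau_k(t)z^t=c_T\,z\,U(z)^{K+1}\Big(\frac{z-1}{h}\Big)^k, \tag{2}
$$
where $c_T>0$ makes $\sum_{k\le K}\sum_t\tau_k(t)^2=1$. For a $d$-variate sequence $u$, let $J_u(\omega)$ be the $d\times(K+1)$ matrix with columns $\sum_t\tau_k(t)u_te^{-\mathrm it\omega}$, $0\le k\le K$. Then $\widehat f_u=J_uJ_u^*$ is a multitaper spectral estimate with bandwidth $O(K/T)$.

The *leakage* of a sequence $v$ into a sequence $u$ is
$$
L(v\mid u)=\int\min\Big\{1,\frac{\operatorname{tr}\widehat f_v(\omega)}{\operatorname{tr}\widehat f_u(\omega)+\eta}\Big\}. \tag{3}
$$
We assess a demixing matrix by
$$
L_i(B)=L\big(B_iA_{-i}Y_{-i}\mid B_iA_iY_i\big),\qquad \rho_{ij}(B)=\|(B_iA_i)^{-1}B_iA_j\|\quad(i\ne j),
$$
with $\rho_{ij}=\infty$ if the inverse does not exist. The quantities $\rho_{ij}$ measure the error in the row space of $B_i$. The quantity $L_i$ is an analogue of the integrated squared coherence used by Sundararajan (2020). It compares contamination with signal at each frequency separately, so a small $L_i$ requires very little contamination where $Y_i$ is weak.

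Our contrast is
$$
\Psi(u)=\int\big(\operatorname{tr}\widehat f_u(\omega)+\eta\big)^{\epsilon}. \tag{4}
$$

**Remark 2.1.** The small exponent makes (4) behave like an integrated log-spectrum, so weak and strong frequencies count almost equally. We never need $\widehat f$ to be consistent. Shifting one subseries by $s$ steps rotates its Fourier coefficients approximately by $e^{\mathrm is\omega}$. On average over such rotations, contamination increases (4).

### 2.1 Finding the $m$ subseries

Let $\mathcal B_r$ be the compact set of $p\times p$ matrices, partitioned into $r$ nonempty row blocks of any sizes, that satisfy $B_iB_i'=I$ for every $i$. Let $\operatorname{off}(\cdot)$ set the diagonal blocks to zero. Define
$$
\chi_B=\frac1{1+\|J_{BX}\|^2/K},\qquad
\widehat\Gamma_k(B)=\int e^{\mathrm ik\omega}\chi_B\widehat f_{BX},\qquad
Q(B)^2=\sum_{k\ge0}2^{-k}\|\operatorname{off}\widehat\Gamma_k(B)\|^2 .
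$$
This is a joint block diagonalization criterion in which the spectral peaks have been clipped.

**Algorithm 1.**

1. *Pilot.* Let $\widehat m$ be the largest $r$ with $\min_{\mathcal B_r}Q\le T^{-1/4}$. Let $\widetilde B$ minimize $Q$ over $\mathcal B_{\widehat m}$.
2. *Refinement.* For each $i$, choose
$$
\widehat\Theta_i\in\arg\min_{\|\Theta\|\le1}\Big\{\Psi\big((\widetilde B_i+\Theta\widetilde B_{-i})X\big)+\|\Theta\|^2\Big\}.
$$
3. *Output.* Return $\widehat m$ and $\widehat B_i=\widetilde B_i+\widehat\Theta_i\widetilde B_{-i}$.

When $\widehat m=1$, Step 2 is omitted and $\widehat B=\widetilde B$. Relabelling the blocks of $\widetilde B$, or multiplying them on the left by orthogonal matrices, transforms $\widehat B$ in the same way. Our statements are understood up to these operations.

### 2.2 Theoretical properties

**Assumption 1.** The processes $Y_1,\dots,Y_m$ are independent and strictly stationary.

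**Assumption 2.** $Y_t$ is the sum of a process $Z_t$ and finitely many sinusoids with fixed frequencies and random vector amplitudes. The process $Z$ is stationary, ergodic and square integrable. For some stationary filtration $(\mathcal F_t)$, the vector $Z_0$ is $\mathcal F_\infty$-measurable and $E(Z_0\mid\mathcal F_{-\infty})=0$.

The condition on $Z$ is a two-sided version of the regularity condition of Peligrad and Wu (2010). It holds for every centred, square integrable, stationary function of an i.i.d. sequence. In particular, it allows any spectral density. Write $\Gamma(k)=E(Z_{t+k}Z_t')$.

**Assumption 3.** $\Gamma(0)$ is positive definite. If $G$ is invertible and all the matrices $G\Gamma(k)G'$ are block diagonal for one partition into $r\ge m$ blocks, then $r=m$ and $G$ is block diagonal after its row blocks are reordered.

This says that the autocovariances determine the finest segmentation; Cai and Li (2020) give algebraic criteria for such uniqueness. For scalar subseries, it says that no two spectral densities are proportional.

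**Theorem 2.1.** *Under Assumptions 1–3, with probability tending to one, Algorithm 1 returns $\widehat m=m$ and the correct dimensions, and*
$$
\max_iL_i(\widehat B)\le\frac{K^C}{T},\qquad \max_{i\ne j}\rho_{ij}(\widehat B)\le\frac{K^C}{\sqrt T}.
$$
*The exponent $C$ depends only on $p$.*

The faster rates come from the first bound. It rests on the following inequality, which says that adding an independent series can lower $\Psi$ only negligibly. For a process $u$, put
$$
\pi_T(u)=P\Big(\max_{1\le t\le 2T}\|u_t\|>e^{K/4}\Big).
$$
For a fixed stationary process, this tends to zero if any moment of positive order is finite.

**Theorem 2.2.** *Let $u$ be a strictly stationary $d$-variate process. Let $x$ be any $q$-variate sequence independent of $u$. There are $C$ and $T_0$, depending only on $d$ and $q$, such that the following holds for $T\ge T_0$ and $0<\alpha<1$. With probability at least $1-\alpha-\pi_T(u)$,*
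$$
\Psi(u+\Delta x)-\Psi(u)\ \ge\ \frac1{100K^2}\Big\{L(\Delta x\mid u)-\frac{K^C}{\alpha T}\Big\}
\quad\text{for all }\Delta\in\mathbb R^{d\times q}. \tag{5}
$$

It follows that Step 2 can be applied to any pilot, including one computed from the same data.

**Theorem 2.3.** *Under Assumption 1, there are $C$ and $T_0$, depending only on $p$, such that the following holds for $T\ge T_0$ and $0<\alpha<1$. With probability at least $1-m\{\alpha+\pi_T(Y)\}$, for every $\widetilde B$ with the correct block dimensions, Step 2 gives*
$$
\max_iL_i(\widehat B)+\|\widehat BA-I\|^2\le K^C\Big\{\frac1{\alpha T}+\|\widetilde BA-I\|^2\Big\}.
$$

We now compare the procedure with estimators that know the latent laws. Let $\Sigma_i$ be the covariance matrix of $(Y_{i,1}',\dots,Y_{i,T}')'$. Let $\mathsf T(w)$ be the $T\times T$ matrix with entries $\int e^{\mathrm i(s-t)\omega}w$. In the next assumption, the laws may depend on $T$.

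**Assumption 4.** The subseries are centred and Gaussian. For a fixed $\beta\ge1$, there are even functions $w_i$ with values in $[T^{-\beta},T^\beta]$ such that
$$
w_i(\omega)\le\beta(1+T|\omega-\lambda|)^\beta w_i(\lambda),\qquad
\beta^{-1}\mathsf T(w_i)\otimes I\preceq\Sigma_i\preceq\beta\,\mathsf T(w_i)\otimes I. \tag{6}
$$

Condition (6) allows the spectrum to change by a constant factor between neighbouring Fourier frequencies. Define
$$
\mathcal I_{ij}=T\int w_j/w_i .
$$

**Theorem 2.4.** *Suppose that Assumptions 1 and 4 hold, and let $i\ne j$. There are $c,C>0$, depending only on $p$ and $\beta$, with the following properties.*

*(a) Suppose that $\|\widetilde BA-I\|\le K^\beta T^{-1/2}$ with probability tending to one. Then, with probability tending to one,*
$$
\rho_{ij}(\widehat B)\le K^C\,\mathcal I_{ij}^{-1/2}.
$$
*For a fixed process that also satisfies Assumptions 2 and 3, this bound holds for Algorithm 1.*

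*(b) For every invertible $A^{(0)}$ there is an invertible $A^{(1)}$ such that every estimator $\check B$, even one that knows the law of $Y$, satisfies*
$$
\max_{A\in\{A^{(0)},A^{(1)}\}}P_A\big\{\rho_{ij}(\check B)\ge c\,\mathcal I_{ij}^{-1/2}\big\}\ge\tfrac14 .
$$

*Part (a) also holds without Gaussianity if the subseries are scalar linear processes satisfying the rest of Assumption 4, with i.i.d. standardized innovations whose densities are bounded by $\beta$.*

## 3 Examples

In these examples the latent process is fixed, centred and Gaussian, has a spectral density, and satisfies Assumptions 1 and 3. It is a two-sided moving average of i.i.d. vectors, so Assumption 2 holds. The same algorithm is used in every case.

**Model 1 (doubling spectra).** Suppose that the spectral matrix of $Y_i$ lies between two positive multiples of $v_i(\omega)I$. Suppose also that $v_i$ is doubling: doubling an interval about its centre multiplies the integral of $v_i$ by at most a constant.

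Let $w_i(\omega)$ be the mean of $v_i$ over $[\omega-1/T,\omega+1/T]$. Iterating the doubling property gives the first inequality in (6) and the bounds $T^{\pm\beta}$. Mastroianni and Totik (2000) prove that $\int|P|^2v_i\asymp\int|P|^2w_i$ uniformly over trigonometric polynomials of degree at most $T$. This is the second condition in (6). Hence Algorithm 1 attains the known-spectrum rate up to logarithms. The densities may be nowhere continuous and may have infinitely many singularities.

**Model 2 (poles and zeros).** As a special case, take
$$
v_i(\omega)=\prod_l|\omega-\theta_l|^{-2\gamma_{il}},\qquad\gamma_{il}<\tfrac12,
$$
with finitely many distinct unknown frequencies, arranged so that $v_i$ is even. Then $w_i\asymp\prod_l(|\omega-\theta_l|+1/T)^{-2\gamma_{il}}$. Up to logarithms, both the attained and the optimal rate for $\rho_{ij}$ are
$$
T^{-\max\{1/2,\ \max_l(\gamma_{jl}-\gamma_{il})\}} .
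$$
For instance, if $Y_1$ is white noise differenced $r\ge1$ times and $Y_2$ is white noise, the rate for $\rho_{12}$ is $T^{-r}$.

**Model 3 (a spectral gap).** Suppose that the spectral matrix of $Y_i$ vanishes on an unknown interval on which those of the other subseries are uniformly positive definite. Then, with probability tending to one,
$$
\max_{j\ne i}\rho_{ij}(\widehat B)\le e^{-K/2}\le T^{-(\log T)/2}. \tag{7}
$$
This is proved at the end of the Appendix.

## 4 Application to regression with stationary errors

Consider $y_t=\Theta x_t+u_t$, where $u$ is strictly stationary and independent of $x$. Classical adaptive regression estimates the error spectrum and weights by its inverse (Hannan, 1963; Hidalgo and Robinson, 2002). That approach needs conditions under which the weights can be estimated.

Instead, let $\widehat\Theta$ minimize $G\mapsto\Psi(y-Gx)$. A minimizer exists because the criterion is a continuous coercive function of $J_{Gx}$, which ranges over a finite-dimensional space. Taking $\Delta=\Theta-\widehat\Theta$ in (5) gives the following result.

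**Corollary 4.1.** *For $T\ge T_0$, with probability at least $1-\alpha-\pi_T(u)$,*
$$
L\big((\widehat\Theta-\Theta)x\mid u\big)\le\frac{K^C}{\alpha T}.
$$

No pilot is needed. The regressors may be deterministic, trending or integrated, and the errors need not be ergodic. For a scalar response, the left side is a truncated frequency-domain version of the generalized least squares loss, with the realized error spectrum in the denominator.

## 5 Concluding remarks

Uneven spectra can make segmentation far more accurate than the root-$T$ theory suggests. One procedure obtains this gain without a model for the spectra, and its key inequality requires only stationarity and independence.

The results have limitations. The logarithmic exponent is large and grows with $p$, and we make no claim about accuracy at moderate sample sizes. Both optimization problems are nonconvex, and we have not given a fast algorithm for them. Finally, (3) uses the total power of each subseries. Theorem 2.1 remains valid when a subseries has a nearly singular spectral matrix, but we do not prove optimality in that case.

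## Appendix: Proofs

Throughout, $T$ is sufficiently large and the constants $c,C$ may change between occurrences. Put $S=\lfloor K^{-7}/h\rfloor$, so that
$$
T/K^9\le S\le T,\qquad hS\le K^{-7}.
$$
For a sequence $u$ and $0\le s\le S$, write
$$
u^{(s)}_t=u_{t+s},\qquad \zeta_s(\omega)=e^{-\mathrm is\omega}J_{u^{(s)}}(\omega),\qquad \nu_s=(\|\zeta_s\|^2+\eta)^{1/2}.
$$
We begin with three lemmas.

**Lemma A.1.**

*(i) We have $n/2\le c_T^2\le T$ and $\sum_t|\tau_k(t)|\le\sqrt Te^{-k}$. Moreover, $|H_k(e^{\mathrm i\lambda})|\le\sqrt Te^{-K}$ for $2h\le|\lambda|\le\pi$.*

*(ii) If $\|u_t\|\le e^{K/4}$ for $1\le t\le2T$, then $e^{-1}\le\nu_s^{2\epsilon}\le e$ and $\|\zeta_{s+1}-\zeta_s\|\le h\nu_s$. Consequently,*
$$
|\nu_s-\nu_0|\le\|\zeta_s-\zeta_0\|\le2K^{-7}\nu_0 .
$$

*Proof.* Rewrite (2) as
$$
H_k=c_T\,z\,U^{K+1-k}\Big(\frac{z^n-1}{2e}\Big)^k .
$$
By Young's inequality, its coefficients have $\ell^1$ norm at most $c_Te^{-k}$. For $k\le K$, they have $\ell^2$ norm at most $c_Te^{-k}n^{-1/2}$, which gives $c_T^2\ge n/2$. Since $\sum_t\tau_0(t)=c_T$, Cauchy–Schwarz gives $c_T^2\le T$. For $2h\le|\lambda|\le\pi$ we have $|U(e^{\mathrm i\lambda})|\le\pi/(n|\lambda|)\le e^{-1}$. This proves (i).

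For (ii), part (i) gives $e^{-K}\le\nu_s^2\le2Te^{K/2}+1\le e^K$. Let
$$
\zeta_{s,k}=\sum_t\tau_k(t-s)u_te^{-\mathrm it\omega},\qquad 0\le k\le K+1.
$$
For $k\le K$, these are the columns of $\zeta_s$. The identity $(z-1)H_k=hH_{k+1}$ gives $\zeta_{s+1,k}-\zeta_{s,k}=h\zeta_{s,k+1}$. Also $\|\zeta_{s,K+1}\|^2\le Te^{-3K/2}\le\eta$. Summing squares over $k\le K$ proves the bound on increments. Iterating that bound proves the last assertion. ∎

**Lemma A.2.** *For $a_0,\dots,a_{S-1}\in L^2$ and a nonzero integer $l$,*
$$
\Big(\sum_{s<S}\Big|\int e^{\mathrm ils\omega}a_s\Big|^2\Big)^{1/2}\le\|a_0\|_{L^2}+\sum_{s<S-1}\|a_{s+1}-a_s\|_{L^2}.
$$

*Proof.* Write $a_s=a_0+\sum_{r<s}(a_{r+1}-a_r)$. Apply Minkowski's inequality, and then apply Bessel's inequality to each term. ∎

Put $y_0=\epsilon^4/64$. For $y\ge0$, and for $z\in\mathbb C$ and $R\ge|z|^2$, define
$$
\varphi(y)=\min\{y^\epsilon,\ y_0^{\epsilon-1}y,\ 16^\epsilon\}-1,\qquad g(z,R)=\varphi(1+2\operatorname{Re}z+R).
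$$
Then $\varphi(y)\le y^\epsilon-1$, with equality on $[y_0,16]$. Also $|\varphi|\le1$, and $\varphi$ is $64K^4$-Lipschitz. Since $1+2\operatorname{Re}z+R\ge(\sqrt R-1)^2$, we have $g=\varphi(16)$ whenever $R\ge25$.

**Lemma A.3.** *The average $\bar g(z,R)$ of $g(e^{\mathrm i\theta}z,R)$ over $\theta\in[-\pi,\pi]$ is at least $\epsilon^2\min(1,R)/8$.*

*Proof.* If $R>9$, then $g\ge4^\epsilon-1\ge\epsilon$. Suppose that $R\le9$. By continuity we may assume $|z|^2<R$.

The function $y(w)=1+2\operatorname{Re}(zw)+R|w|^2$ is then positive on $\mathbb C$, and $|\partial y|^2=|z+R\bar w|^2\le Ry$. Hence
$$
\partial\bar\partial\,y^\epsilon=\epsilon Ry^{\epsilon-1}-\epsilon(1-\epsilon)y^{\epsilon-2}|\partial y|^2\ge\epsilon^2Ry^{\epsilon-1}.
$$
On the disc $|w|\le\min(1,R^{-1/2})$ we have $y\le4$, so $y^\epsilon-\epsilon^2R|w|^2/4$ is subharmonic there. The mean of $y^\epsilon-1$ over the boundary of this disc is therefore at least $\epsilon^2\min(1,R)/4$. Since $y^\epsilon$ is subharmonic on $\mathbb C$, the same bound holds on $|w|=1$.

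On that circle $y\le16$, so $y^\epsilon-1-\varphi(y)\le1\{y<y_0\}$. The inequality $y<y_0$ implies $|1+zw|<\sqrt{y_0}$. This forces $R>1/2$ and confines $w$ to an arc of normalized length at most $\sqrt{y_0}/2$. Replacing $y^\epsilon-1$ by $\varphi(y)$ thus costs at most $\epsilon^2\min(1,R)/8$. ∎

### Proof of Theorem 2.2

Fix a sequence $x$, and a sequence $u$ bounded as in Lemma A.1(ii). We show that (5) holds, with $u^{(s)}$ in place of $u$, for all but $\alpha S$ of the shifts $0\le s<S$. For the random sequences, $(u^{(s)},x)$ has the law of $(u,x)$. Averaging over $s$ then proves the theorem.

It suffices to treat $\|\Delta\|\le M$ with constants independent of $M$, because the sets of exceptional shifts increase with $M$. Put $D=dq$ and
$$
z_s(\Delta)=\frac{\operatorname{tr}(\zeta_sJ_{\Delta x}^*)}{\nu_s^2},\qquad
R_s(\Delta)=\frac{\|J_{\Delta x}\|^2}{\nu_s^2},\qquad
\ell_s(\Delta)=\int\min(1,R_s).
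$$
Then $|z_s|^2\le R_s\le2R_0$ and $\ell_s=L(\Delta x\mid u^{(s)})$. Expanding the squared norm in (4) gives
$$
\Psi(u^{(s)}+\Delta x)-\Psi(u^{(s)})\ge\int\nu_s^{2\epsilon}\,g(e^{\mathrm is\omega}z_s,R_s). \tag{8}
$$

*Step 1: an envelope.* Fix $\sigma>0$ and let
$$
\mathcal D=\{\Delta:\|\Delta\|\le M,\ \ell_0(\Delta)\le\sigma\}.
$$
This is a compact neighbourhood of zero in $\mathbb R^D$. Choose $\Delta_1,\dots,\Delta_D\in\mathcal D$ with maximal absolute determinant. By Cramer's rule, every $\Delta\in\mathcal D$ is a linear combination of them with coefficients in $[-1,1]$. Hence $R_0(\Delta)\le D\sum_jR_0(\Delta_j)$. Define
$$
V(\omega)=\min\Big\{1,\ \sigma+32D\sum_jR_0(\Delta_j)\Big\},\qquad\Omega=\{\omega:V(\omega)<1\}.
$$
Then $\int V\le C\sigma$. On $\Omega$, we have $R_s(\Delta)\le V/16$ for all $s$ and all $\Delta\in\mathcal D$.

*Step 2: separating the linear term.* At each frequency put
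$$
r(z,R)=g(z,R)-2\epsilon1_\Omega\operatorname{Re}z,\qquad
F(z,R)=\Big(\Big[\frac{\operatorname{Re}z}{\sqrt V}\Big],\Big[\frac{\operatorname{Im}z}{\sqrt V}\Big],\Big[\frac RV\Big]\Big),
$$
where $[\cdot]$ clips to $[-25,25]$. Consider arguments with $|z|^2\le R$, and also with $R\le V/16$ if $\omega\in\Omega$. We claim that
$$
|r|\le CV,\qquad
\sup_\theta|r(e^{\mathrm i\theta}z,R)-r(e^{\mathrm i\theta}\tilde z,\tilde R)|\le CK^4V\|F(z,R)-F(\tilde z,\tilde R)\|, \tag{9}
$$
and that $\theta\mapsto r(e^{\mathrm i\theta}z,R)$ is $CK^4V$-Lipschitz.

On $\Omega$, the set of arguments is convex, no clipping occurs, and $1+2\operatorname{Re}z+R\in[9/16,25/16]$. The derivatives of $r$ in $z$ and $R$ are $O(\sqrt V)$ and $O(1)$, and $r(0,0)=0$. This proves the claims on $\Omega$.

Off $\Omega$ we have $V=1$ and $r=g$. The claims follow from the properties listed before Lemma A.3, except for the second bound in (9) when $R<25<\tilde R$. In that case the difference is at most
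$$
64K^4\{16-(\sqrt R-1)^2\}\le64K^4(25-R),
$$
which is also of the required form.

*Step 3: the linear term.* For $\Delta\in\mathcal D$, let $a_s=1_\Omega\nu_s^{2\epsilon}z_s(\Delta)$. Lemma A.1 gives $|a_0|\le C\sqrt V$ and $|a_{s+1}-a_s|\le Ch\sqrt V$. By Lemma A.2,
$$
\sum_{s<S}\Big|\int e^{\mathrm is\omega}a_s\Big|^2\le C\sigma .
$$
Apply this to $\Delta_1,\dots,\Delta_D$ and use linearity in $\Delta$. Apart from at most $CK^6/\sigma$ shifts, we obtain
$$
\sup_{\Delta\in\mathcal D}\Big|\int1_\Omega\nu_s^{2\epsilon}e^{\mathrm is\omega}z_s\Big|\le K^{-3}\sigma. \tag{10}
$$

*Step 4: freezing the amplitudes.* Lemma A.1 gives
$$
|z_s-z_0|\le CK^{-7}\sqrt{R_0},\quad |R_s-R_0|\le CK^{-7}R_0,\quad |\nu_s^{2\epsilon}-\nu_0^{2\epsilon}|\le CK^{-7}.
$$
If $R_0>50$, then $r=\varphi(16)$ at both arguments. Otherwise $R_0\le50V$, and so $\|F(z_s,R_s)-F(z_0,R_0)\|\le CK^{-7}$. By (9), for every $s$ and every $\Delta\in\mathcal D$,
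$$
\Big|\int\nu_s^{2\epsilon}r(e^{\mathrm is\omega}z_s,R_s)-\int\nu_0^{2\epsilon}r(e^{\mathrm is\omega}z_0,R_0)\Big|\le CK^{-3}\sigma. \tag{11}
$$

*Step 5: averaging the phases.* The phase average of $r$ is $\bar g$. Define
$$
\Xi_s(\Delta)=\int\nu_0^{2\epsilon}\{r(e^{\mathrm is\omega}z_0,R_0)-\bar g(z_0,R_0)\}.
$$
For fixed $\Delta\in\mathcal D$, expand $\nu_0^{2\epsilon}r(e^{\mathrm i\theta}z_0,R_0)=\sum_lb_l(\omega)e^{\mathrm il\theta}$. The Lipschitz bound in $\theta$ and Parseval's identity give $\sum_ll^2|b_l|^2\le CK^8V^2$. We have $\Xi_s=\sum_{l\ne0}\int e^{\mathrm ils\omega}b_l$. Minkowski's inequality, Lemma A.2 and Cauchy–Schwarz now give
$$
\Big(\sum_{s<S}\Xi_s(\Delta)^2\Big)^{1/2}\le\sum_{l\ne0}\|b_l\|_{L^2}\le CK^4\sqrt\sigma .
$$
Thus $|\Xi_s(\Delta)|>K^{-3}\sigma$ for at most $CK^{14}/\sigma$ shifts.

To make this uniform in $\Delta$, we use a covering bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). Clip the members of a finite-dimensional space of functions to $[-25,25]$. For every probability measure and every $0<a<1$, the resulting class is covered by at most $Ca^{-C}$ balls of $L^1$ radius $a$, where $C$ depends only on the dimension.

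Each coordinate of $F(z_0(\Delta),R_0(\Delta))$ belongs to such a class, since $z_0$ is linear and $R_0$ is quadratic in $\Delta$. Take the probability measure proportional to $V$ and a radius of order $K^{-7}$. We obtain a subset of $\mathcal D$ of size at most $K^C$ that contains, for every $\Delta\in\mathcal D$, a point $\widetilde\Delta$ with
$$
\int V\,\big\|F(z_0(\Delta),R_0(\Delta))-F(z_0(\widetilde\Delta),R_0(\widetilde\Delta))\big\|\le CK^{-7}\sigma .
$$
By (9), $|\Xi_s(\Delta)-\Xi_s(\widetilde\Delta)|\le CK^{-3}\sigma$ for every $s$. Therefore, apart from at most $K^C/\sigma$ shifts,
$$
\sup_{\Delta\in\mathcal D}|\Xi_s(\Delta)|\le CK^{-3}\sigma. \tag{12}
$$

*Step 6: conclusion.* Combine (8), (10)–(12) and Lemma A.3. Apart from at most $K^{C_1}/\sigma$ shifts, every $\Delta\in\mathcal D$ satisfies
$$
\Psi(u^{(s)}+\Delta x)-\Psi(u^{(s)})\ge\frac1{K^2}\Big\{\frac{\ell_0(\Delta)}{8e}-\frac\sigma{100}\Big\}.
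$$
Apply this with $\sigma=2^j\sigma_0$ for all $j\ge0$, where $\sigma_0=K^{C_1+10}/(\alpha T)$. The total number of exceptional shifts is at most $2K^{C_1}/\sigma_0\le\alpha S$.

Each $\Delta$ with $\|\Delta\|\le M$ belongs to $\mathcal D$ for one of these levels with $\sigma\le2\ell_0(\Delta)+\sigma_0$. Since $1/(8e)>1/25$ and $\ell_s\le2\ell_0$, the right side is then at least $(\ell_s-\sigma_0)/(100K^2)$. This is (5). ∎

### Proof of Theorem 2.3

Work on the event that $\max_{t\le2T}\|Y_t\|\le e^{K/4}$ and that (5) holds for every pair $(u,x)=(Y_i,Y_{-i})$. The preceding proof shows that this event has at least the stated probability.

Write $\widetilde BA=I+E$ and $\delta=\|E\|$. If $\delta>1/10$, the result follows from $L_i\le1$ and $\|\widehat\Theta_i\|\le1$. Assume that $\delta\le1/10$ and fix $i$. For $\|\Theta\|\le1$,
$$
(\widetilde B_i+\Theta\widetilde B_{-i})X=G_\Theta(u+\Delta_\Theta x),
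$$
where
$$
G_\Theta=I+E_{ii}+\Theta E_{-i,i},\qquad G_\Theta\Delta_\Theta=E_{i,-i}+\Theta(I+E_{-i,-i}).
$$
In particular, $\|G_\Theta-I\|\le2\delta$. The choice $\Theta^\circ=-E_{i,-i}(I+E_{-i,-i})^{-1}$ has norm at most $2\delta$ and gives $\Delta_{\Theta^\circ}=0$.

Let $G$ and $\Delta$ correspond to $\widehat\Theta_i$. Then $\|G-G_{\Theta^\circ}\|\le\delta(\|\widehat\Theta_i\|+2\delta)$. Put $\nu(v)=(\|v\|^2+\eta)^{1/2}$ and $\psi=\nu^{2\epsilon}$. By Lemma A.1(i), $\psi\le e$ at all arguments used below. Since $|\psi(Gv)-\psi(G_{\Theta^\circ}v)|\le C\|G-G_{\Theta^\circ}\|$, minimality gives
$$
\Psi(G(u+\Delta x))-\Psi(Gu)+\|\widehat\Theta_i\|^2\le C\delta(\|\widehat\Theta_i\|+\delta). \tag{13}
$$

We next remove $G$. The function $\phi(v)=\psi(Gv)-\psi(v)$ satisfies $|\phi|\le C\delta$. The gradient of $\psi(Gv)$ is $2\epsilon\,\nu(Gv)^{2\epsilon-2}G'Gv$, so $\|\nabla\phi(v)\|\le C\delta/\nu(v)$. Using the gradient bound when $\|W\|\le\nu(v)/2$, and the bound on $|\phi|$ otherwise, gives
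$$
|\phi(v+W)-\phi(v)|\le C\delta\min\{1,\|W\|/\nu(v)\}.
$$
Let $\ell=L(\Delta x\mid u)$. By Cauchy–Schwarz, replacing $G$ by $I$ changes the left side of (13) by at most $C\delta\sqrt\ell$. Inequality (5) now yields
$$
\frac{\ell-K^C/(\alpha T)}{100K^2}+\|\widehat\Theta_i\|^2\le C\delta\big(\sqrt\ell+\|\widehat\Theta_i\|+\delta\big).
$$
Hence $\ell+\|\widehat\Theta_i\|^2\le K^C\{1/(\alpha T)+\delta^2\}$. Finally, $L_i(\widehat B)=L(G\Delta x\mid Gu)\le C\ell$ and $\|\widehat BA-I\|\le\delta+C\max_i\|\widehat\Theta_i\|$. ∎

### Proof of Theorem 2.1

Transform each subseries linearly so that $B^0=A^{-1}$ belongs to $\mathcal B_m$. This preserves the assumptions and $L_i$, and changes $\rho_{ij}$ by bounded factors. We show that, with probability tending to one, the pilot has the correct block dimensions and
$$
\|\widetilde BA-I\|\le K^7T^{-1/2}. \tag{14}
$$
Since $\pi_T(Y)\to0$, Theorem 2.3 with $\alpha=1/K$ then completes the proof. In this proof, multiplicative constants may depend on the process.

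*Step 1: the criterion at the truth.* Take $(u,x)=(Y_i,Y_{-i})$, with $u$ bounded as in Lemma A.1(ii). After $u$ is shifted by $s$, the $(i,-i)$ block of $\widehat\Gamma_k(B^0)$ equals $\int e^{\mathrm is\omega}a_s$, where
$$
a_s=\frac{Ke^{\mathrm ik\omega}\zeta_sJ_x^*}{K+\|\zeta_s\|^2+\|J_x\|^2}.
$$
We have $\|a_s\|\le K$ and $\|a_{s+1}-a_s\|\le ChK$. By Lemma A.2, the squared norms of these blocks sum over $s$ to at most $CK^2$, uniformly in $k$. Stationarity, independence and Markov's inequality give
$$
P\{Q(B^0)>K^6T^{-1/2}\}\le C/K+m\pi_T(Y)\to0. \tag{15}
$$

*Step 2: the clipped mass.* Put $q=\|J_Z\|^2$, so that $E\int q=E\|Z_0\|^2$. We claim that
$$
E\int q\min(1,q/K)\to0. \tag{16}
$$
Fix $a>0$. By Assumption 2, there are a bounded vector $\xi$ and an integer $N$ such that $E(\xi\mid\mathcal F_N)-E(\xi\mid\mathcal F_{-N})$ is within mean squared distance $a$ of $Z_0$. The stationary process $Z^\circ$ generated by this vector is a sum of $2N$ bounded martingale difference sequences.

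By Burkholder's inequality, the $k$th column of $J_{Z^\circ}$ has fourth moment at most $C_a(\sum_t\tau_k(t)^2)^2$. Hence $q_1=\|J_{Z^\circ}\|^2$ satisfies $Eq_1^2\le C_a$, uniformly in $\omega$ and $T$. With $q_2=\|J_{Z-Z^\circ}\|^2$ we have $q\le4\max(q_1,q_2)$, and so
$$
q\min(1,q/K)\le16q_1^2/K+4q_2 .
$$
Since $E\int q_2\le a$ and $a$ is arbitrary, (16) follows.

Let $\mathcal N$ be the set of frequencies within $2h$ of a sinusoid's frequency or its negative. It has measure $O(h)$, and $Kh\to0$. By (16), $\int1_{\mathcal N}q=o_P(1)$. Off $\mathcal N$, Lemma A.1(i) gives $\|J_Y-J_Z\|=o_P(1)$ uniformly. It follows that
$$
\int\min\{\|J_Y\|^4/K,\ K\}=o_P(1). \tag{17}
$$
We also have $\|\chi_B\widehat f_{BX}\|\le K$ and $1-\chi_B\le C\min(1,\|J_Y\|^2/K)$. Use the first bound on $\mathcal N$ and the second off $\mathcal N$. Uniformly in $k$ and $B\in\bigcup_r\mathcal B_r$, we get
$$
\widehat\Gamma_k(B)=BA\Big(\int e^{\mathrm ik\omega}\widehat f_Z\Big)A'B'+o_P(1). \tag{18}
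$$

*Step 3: consistency.* For fixed $k$, the integral in (18) equals $\sum_t\kappa_tZ_{t+k}Z_t'$, where $\kappa_t=\sum_{l\le K}\tau_l(t+k)\tau_l(t)$. By (2) and Lemma A.1(i),
$$
\sum_{l\le K}\sum_t\{\tau_l(t+1)-\tau_l(t)\}^2\le2h^2 .
$$
Thus $\sum_t|\kappa_t|\le1$, $\sum_t\kappa_t\to1$ and $\sum_t|\kappa_{t+1}-\kappa_t|\to0$. We may therefore replace $Z_{t+k}Z_t'$ by its moving average of any fixed length, at a cost of $o(1)$ in $L^1$. The $L^1$ ergodic theorem then shows that the integral converges in probability to $\Gamma(k)$. For all $k$, its norm is at most $\int q=O_P(1)$.

Consequently $Q$ converges uniformly, in probability, to the continuous function $Q_\infty$ defined by the matrices $BA\Gamma(k)A'B'$. By (15), $Q_\infty(B^0)=0$, so every $\Gamma(k)$ is block diagonal.

If $Q_\infty(B)=0$, then $BA\Gamma(0)A'B'$ is block diagonal with positive definite blocks, so $B$ is invertible. By Assumption 3, $Q_\infty$ has no zero in $\mathcal B_r$ for $r>m$. Its only zero in $\mathcal B_m$ is $B^0$, up to relabelling and orthogonal transformations of the blocks. Compactness and (15) now show that $\widehat m$ and the dimensions are correct with probability tending to one. They also show that $E=\widetilde BA-I=o_P(1)$.

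*Step 4: the rate.* By polar decomposition, choose the orthogonal transformations so that each $I+E_{ii}$ is symmetric and positive definite. Put $N=\operatorname{off}E$. The constraint $\widetilde B_i\widetilde B_i'=I$ gives $(I+E_{ii})^2=I+O(\|N\|)$, and hence $\|E\|\le C\|N\|$.

When $\|E\|\le1/2$,
$$
|\chi_{\widetilde B}-\chi_{B^0}|\,\|J_Y\|^2\le C\|E\|\min\{\|J_Y\|^4/K,\ K\}.
$$
By (17) and Step 3, we obtain, in the weighted norm that defines $Q$,
$$
\operatorname{off}\widehat\Gamma_k(\widetilde B)-\operatorname{off}\widehat\Gamma_k(B^0)=N\Gamma(k)+\Gamma(k)N'+o_P(1)\|N\| .
$$
The linear map on the right is injective on matrices with zero diagonal blocks. Indeed, if it vanishes at $N$, then $e^{sN}\Gamma(k)e^{sN'}=\Gamma(k)$ for all real $s$ and all $k$. Assumption 3 makes $e^{sN}$ block diagonal for small $s$, so $N=0$.

Thus $c\|N\|\le Q(\widetilde B)+Q(B^0)\le2Q(B^0)$ with probability tending to one. Together with (15), this proves (14). ∎

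### Proof of Theorem 2.4

*Part (a).* We first show that, at each fixed $\omega$, with probability at least $1-C/K$,
$$
\|J_{Y_i}(\omega)\|^2+\eta\le K^Cw_i(\omega),\qquad
\widehat f_Y(\omega)\succeq K^{-C}\operatorname{diag}\big(w_1(\omega)I,\dots,w_m(\omega)I\big). \tag{19}
$$

The kernel $\sum_{k\le K}|H_k|^2$ has integral one. By Lemma A.1(i), it is at most $(K+1)Te^{-2K}$ outside $[-2h,2h]$. Since $hT\le CK$, condition (6) gives $E\|J_{Y_i}(\omega)\|^2\le CK^\beta w_i(\omega)$. Markov's inequality proves the first bound.

For the second bound, (6) lets us write $(Y_t)_{t\le T}$ as a sum of two independent Gaussian arrays. In the first array the $p$ component series are independent, and those in block $l$ have covariance $\beta^{-1}\mathsf T(w_l)$. Condition on the second array.

Take the first $p$ columns of $J_Y(\omega)$, and divide each row in block $l$ by $w_l(\omega)^{1/2}$. The resulting square matrix has independent rows. For a unit vector $v\in\mathbb C^p$, the linear combination of a row's entries with coefficients $v$ has variance at least
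$$
\frac c{w_l(\omega)}\int_{|\lambda|\le1/T}|H_0(e^{\mathrm i\lambda})|^2\,\Big|\sum_{k<p}v_k\Big(\frac{e^{\mathrm i\lambda}-1}h\Big)^k\Big|^2w_l(\omega+\lambda)\,d\lambda .
$$
On this interval, $|H_0|^2\ge cn$ and $w_l(\omega+\lambda)\ge cw_l(\omega)$. For $0\le\lambda\le1/(pT)$, the $p$ frequencies $\lambda+k/(pT)$, $0\le k<p$, give arguments of the polynomial that are bounded and $c/K$-separated. By Lagrange interpolation, the polynomial has modulus at least $cK^{-p}$ at one of them. The variance is therefore at least $K^{-C}$.

The real or the imaginary part of this linear combination thus has density at most $K^C$. Condition on the other rows and choose $v$ to annihilate them. With probability at least $1-1/K$, the row is then at distance at least $K^{-C}$ from their span. The least singular value is at least $p^{-1/2}$ times the smallest of these $p$ distances. This proves (19).

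For the non-Gaussian scalar processes in the theorem, the rows are already independent. A linear combination of independent variables with densities bounded by $\beta$, whose coefficient vector has unit norm, has density bounded by $\sqrt2\beta$ (Rudelson and Vershynin, 2015). For an infinite combination, we condition on a tail. So (19) holds in this case too.

Now fix a large constant $a$ and put
$$
\vartheta^2=K^{a(1+2\beta)}/\mathcal I_{ij},\qquad v=\min\{1,\vartheta^2w_j/w_i\}.
$$
We claim that $\int v\ge cK^a/T$. If $\vartheta^2w_j/w_i\le K^{2a\beta}$ everywhere, then
$$
\int v\ge K^{-2a\beta}\vartheta^2\mathcal I_{ij}/T=K^a/T .
$$
Otherwise the ratio exceeds $K^{2a\beta}$ at some frequency. By (6), $v\ge c$ within distance $K^a/T$ of that frequency. This proves the claim.

By Fubini's theorem and Markov's inequality, the frequencies where (19) holds carry at least half of $\int v$, with probability at least $1-C/K$. Also $\pi_T(Y)\to0$, because the variances are at most polynomial in $T$. Theorem 2.3 with $\alpha=1/K$ therefore gives $L_i(\widehat B)\le K^{C_2}/T$ and $\|\widehat B_iA_i-I\|\le1/2$, with probability tending to one.

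On these events, $\|\widehat B_iA_j\|\ge\vartheta$ would imply
$$
L_i(\widehat B)\ge K^{-C_3}\int v\ge cK^{a-C_3}/T .
$$
The constants $C_2$ and $C_3$ do not depend on $a$, so this is impossible for $a=C_2+C_3+1$. Hence $\rho_{ij}(\widehat B)\le2\vartheta$. The assertion about Algorithm 1 follows from (14), since the rescaling used there affects only multiplicative constants.

*Part (b).* Let $N$ have a single nonzero entry, equal to one and located in block $(i,j)$. Put $A^{(1)}=A^{(0)}(I+\vartheta N)$, with $\vartheta>0$ to be chosen. Use the coordinates $(A^{(0)})^{-1}X$ and condition on the blocks other than $i$. The two laws then differ by a shift of a Gaussian mean. By (6), their Kullback–Leibler divergence is at most
$$
\frac{\beta^2\vartheta^2}2\operatorname{tr}\{\mathsf T(w_i)^{-1}\mathsf T(w_j)\}
=\frac{\beta^2\vartheta^2}2\int w_j(\omega)\max_{\deg P<T}\frac{|P(e^{\mathrm i\omega})|^2}{\int|P|^2w_i}.
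$$

To bound the maximum, let $U_T(z)=T^{-1}\sum_{t=0}^{T-1}z^t$ and $b=\lceil\beta/2\rceil$. The polynomial $P(z)U_T(ze^{-\mathrm i\omega})^b$ has at most $(b+1)T$ coefficients. Moreover, $|U_T(e^{\mathrm i\lambda})|\le C/(1+T|\lambda|)$. Cauchy–Schwarz, Parseval's identity and (6) give
$$
|P(e^{\mathrm i\omega})|^2\le\frac{CT}{w_i(\omega)}\int|P|^2w_i .
$$
The divergence is therefore at most $C\vartheta^2\mathcal I_{ij}$. Take $\vartheta=2c\,\mathcal I_{ij}^{-1/2}$ with $c$ small. By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$.

For any $\check B$, the matrix $(\check B_iA_i)^{-1}\check B_iA_j$ is either undefined in both models or differs between them by $\vartheta N_{ij}$. The error is thus at least $\vartheta/2$ for one of the two mixing matrices. The two error probabilities sum to at least $1/2$, which proves (b). ∎

### Proof of (7)

Consider a frequency in the middle third of the interval. Lemma A.1(i) gives $E\|J_{Y_i}(\omega)\|^2\le CKTe^{-2K}$. Hence $\|J_{Y_i}(\omega)\|^2\le\eta$ with probability $1-o(1)$.

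The proof of the second bound in (19) used only frequencies within $1/T$ of $\omega$. Apply it to $Y_{-i}$, taking a first array whose spectral density is a small constant on the interval and its reflection, and zero elsewhere. This gives $\widehat f_{Y_{-i}}(\omega)\succeq K^{-C}I$ with probability $1-o(1)$.

Both probability bounds are uniform in $\omega$. So, with probability tending to one, both events hold on at least half of the middle third. Theorem 2.1 then gives
$$
c\min\{1,K^{-C}e^K\rho_{ij}(\widehat B)^2\}\le L_i(\widehat B)\le K^C/T .
$$
For large $T$, this implies $\rho_{ij}(\widehat B)^2\le e^{-K}$. ∎
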